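# A Short Proof and the Exact Scope of O-Set Optimality for the Weighted Controlled Direct Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted controlled direct effect* (WCDE) can often be estimated with several different adjustment sets. Lin, Guo and Gan state that the non-treatment parents of the outcome, the *O-set*, give the smallest asymptotic variance among all valid sets. Their proof chains four variance comparisons. We replace the chain with one orthogonality argument, which computes no variances and gives the exact efficiency loss. The theorem cannot be proved as printed: we exhibit a five-vertex graph on which it is false. The original proof uses a d-separation that validity does not imply. For graphs that allow a direct effect, we show that this d-separation is necessary and sufficient. On these graphs, the short proof therefore covers every valid set for which the claim is true.

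## 1 Introduction

The WCDE measures the effect of a treatment $A$ on an outcome $Y$ with the mediators held fixed, averaged over the mediators' marginal law. Each *valid adjustment set* (VAS) $\mathbf Z$ gives a formula for it, with an influence function $\psi_{\mathbf Z}$ and an asymptotic variance $\sigma^2_{\mathbf Z}$. The main theorem of Lin, Guo and Gan [1, Theorem 4.3] asserts that $\mathbf O=\mathrm{Pa}(Y)\setminus\{A\}$ is valid and that $\sigma^2_{\mathbf O}\le\sigma^2_{\mathbf Z}$ for every VAS and every law compatible with the graph.

**Contributions.** First, we give a short proof of the variance comparison. The function $\psi_{\mathbf O}$ is a sum of three terms, and tilting the law along any one of them keeps the formulas for $\mathbf Z$ and $\mathbf O$ equal. Hence $\psi_{\mathbf Z}-\psi_{\mathbf O}$ is orthogonal to $\psi_{\mathbf O}$.

Second, we show that **the printed theorem is false**. Step 2 of [1, Appendix C.5] uses a separation, called C4 below, that a VAS need not satisfy.

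Third, when the edge $A\to Y$ is present, we prove that $\mathbf O$ dominates a VAS at all laws if and only if that VAS satisfies C4. Our one added hypothesis therefore cannot be weakened. Without the edge the WCDE is identically zero, and Remark 4.2 treats that case. No result of [1] is used.

**Outline.** Section 2 states a factorization that follows from validity and C4. Section 3 derives the influence function, Section 4 proves optimality, and Section 5 gives the counterexample. Appendix A proves the factorization, and Appendix B proves that C4 is necessary.

**Related Works.** For average treatment effects, O-set optimality is due to Henckel, Perković and Maathuis [2] in linear models and to Rotnitzky and Smucler [3] in nonparametric ones. The proof in [3] first adds variables and then deletes others. The closest work, [1], performs each operation twice, once for mediators and once for covariates. Its two addition lemmas also perturb the law, but along a difference of influence functions, whose conditional means must be computed. Perturbing along $\psi_{\mathbf O}$ avoids that computation and makes deletion lemmas unnecessary.

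Kim et al. [4] characterize uniformly optimal adjustment for total effects with hidden variables, again by addition and deletion. Okubo [5] shows that the effect on the treated may have no uniformly optimal set, although the O-set is optimal without effect modification. Section 5 and Theorem 4.1(b) are analogues of those two findings.

Our tools are classical. A gradient lying in the tangent space of a model has the least variance among its gradients [6, Chapter 25], and Hahn [7] studied efficiency bounds for treatment effects in models restricted by covariate exclusions. Parity laws supported on an offending subgraph are a standard device in completeness proofs; see [8].

## 2 Setup and Valid Adjustment Sets

**Causal Model.** Let $\mathcal G$ be a finite causal DAG on $\mathbf V$ containing the edge $A\to Y$. We code the binary treatment as $A\in\{-1,1\}$. The outcome is real, and the other state spaces are unrestricted. Put

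$$
\mathbf M=(\mathrm{De}(A)\cap\mathrm{An}(Y))\setminus\{A,Y\},\qquad
\mathbf M'=\mathbf O\cap\mathbf M,\qquad \mathbf C=\mathbf O\setminus\mathbf M .
$$

We write $m$ and $c$ for values of $\mathbf M'$ and $\mathbf C$. No vertex of $\mathbf C$ descends from $A$.

For $\mathbf Z\subseteq\mathbf V\setminus\{A,Y\}$, let $\mathbf Z_1=\mathbf Z\cap\mathbf M$, $\mathbf Z_2=\mathbf Z\setminus\mathbf M$ and $Q_{\mathbf Z}=P_{\mathbf Z_1}\otimes P_{\mathbf Z_2}$. The adjustment formula is

$$
T_{\mathbf Z}(P)=\int\Delta_{\mathbf Z}\,dQ_{\mathbf Z},\qquad
\Delta_{\mathbf Z}(z)=\mu_{\mathbf Z}(1,z)-\mu_{\mathbf Z}(-1,z),\qquad
\mu_{\mathbf Z}(a,z)=\mathbb E[Y\mid a,z].
$$

It is *defined* at $P$ if, for $a=\pm1$, we have $P(A=a)>0$, $Q_{\mathbf Z}\ll P_{\mathbf Z\mid A=a}$ and $\int\mathbb E[\,|Y|\mid a,z]\,dQ_{\mathbf Z}<\infty$.

**Weighted Controlled Direct Effect.** Intervening on $A$ and $\mathbf M'$ changes neither the law of $\mathbf C$ nor the law of $Y$ given its parents. Thus $\mathbb E[Y\mid do(a,m)]=\int\mu_{\mathbf O}(a,m,c)\,P(dc)$, and

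$$
\mathrm{WCDE}:=\int\big(\mathbb E[Y\mid do(1,m)]-\mathbb E[Y\mid do(-1,m)]\big)P(dm)=T_{\mathbf O}(P).
$$

**Definition 2.1 (Valid adjustment set).** The set $\mathbf Z$ is a VAS if $T_{\mathbf Z}(P)=T_{\mathbf O}(P)$ for every $P$ Markov to $\mathcal G$ at which both are defined.

Validity is thus a property of the graph, as in [1, Lemma 2.6 and Definition 4.2], and $\mathbf O$ is valid. The criterion in [1, Condition 2.5] has three parts:

- **C1.** $\mathbf Z_1$ meets every directed path from $A$ to $Y$ that passes through a mediator.
- **C2.** Adjusting for $\mathbf Z_2$ identifies the controlled direct effect with $\mathbf Z_1$ held fixed.
- **C3.** $\mathbf M'\setminus\mathbf Z\perp_{\mathcal G}\{A\}\cup\mathbf C\mid\mathbf Z_1$.

The set $\mathbf O$ satisfies all three: the last mediator on a directed path lies in $\mathbf M'$, C2 was just shown, and C3 is vacuous. Our proofs work directly from Definition 2.1, together with the following condition.

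**Condition 2.2 (C4).** $\ \mathbf M'\setminus\mathbf Z\perp_{\mathcal G}\mathbf Z_2\mid\mathbf Z_1$.

**Lemma 2.3 (Factorization).** *If a VAS $\mathbf Z$ satisfies C4, then under every Markov law the distribution of $(A,\mathbf Z,\mathbf O,Y)$ is*

$$
P(da,dz)\;P(dm\mid z_1)\;P(dc\mid z_2)\;P(dy\mid a,m,c).\tag{2.1}
$$

Coordinates of $m$ or $c$ that belong to $\mathbf Z$ are simply copied. The proof, in Appendix A, shows that any connection obstructing (2.1) either violates C4 or supports a law at which $T_{\mathbf Z}$ is biased.

## 3 RAL Estimators and the Influence Function

Define

$$
R_{\mathbf Z}=A\,\frac{p(\mathbf Z_1)p(\mathbf Z_2)}{p(A,\mathbf Z)}\big(Y-\mu_{\mathbf Z}(A,\mathbf Z)\big),
$$

$$
f_{\mathbf Z}(z_1)=\int\Delta_{\mathbf Z}(z_1,z_2)\,P(dz_2),\qquad
g_{\mathbf Z}(z_2)=\int\Delta_{\mathbf Z}(z_1,z_2)\,P(dz_1),
$$

where the ratio is a Radon–Nikodym derivative. Set

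$$
\psi_{\mathbf Z}=R_{\mathbf Z}+f_{\mathbf Z}(\mathbf Z_1)+g_{\mathbf Z}(\mathbf Z_2)-2T_{\mathbf Z}.\tag{3.1}
$$

Every term is integrable, $\mathbb E[R_{\mathbf Z}\mid A,\mathbf Z]=0$, and $\mathbb E\psi_{\mathbf Z}=0$. This formula is due to [1, Theorem 3.4]. We rederive it.

**Lemma 3.1 (Pathwise derivative).** *Let $T_{\mathbf Z}$ be defined at $P$, let $s$ be bounded with mean zero, and let $dP_t=(1+ts)\,dP$. Then $T_{\mathbf Z}(P_t)$ is defined for small $|t|$, and its derivative at $0$ is $\mathbb E[\psi_{\mathbf Z}s]$.*

*Proof.* The first claim holds because $1+ts$ is bounded above and away from zero. Under $P_t$, the marginal of $\mathbf Z_j$ is multiplied by $1+t\,\mathbb E[s\mid z_j]$, and the regression becomes

$$
\mu_{\mathbf Z}(a,z)+t\,\frac{\mathbb E[(Y-\mu_{\mathbf Z})s\mid a,z]}{1+t\,\mathbb E[s\mid a,z]}.
$$

Differentiate under the integral by dominated convergence. The regression contributes $\mathbb E[R_{\mathbf Z}s]$, and the marginals contribute $\mathbb E[f_{\mathbf Z}s]$ and $\mathbb E[g_{\mathbf Z}s]$. ∎

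So $\psi_{\mathbf Z}$, when square-integrable, is the unique gradient of $T_{\mathbf Z}$ in the nonparametric model. The influence function of a *regular and asymptotically linear* (RAL) estimator must be a gradient [6, Chapter 25]. Every such estimator therefore has asymptotic variance $\sigma^2_{\mathbf Z}(P)=\mathbb E\psi_{\mathbf Z}^2$.

Call $P$ *admissible* if it is Markov to $\mathcal G$, both $T_{\mathbf Z}$ and $T_{\mathbf O}$ are defined, and both variances are finite. These regularity conditions are implicit in [1].

## 4 Optimality of the O-Set

**Theorem 4.1 (O-set optimality).** *Let $\mathbf Z$ be a VAS.*

*(a) If C4 holds, then at every admissible law*

$$
\sigma^2_{\mathbf Z}=\sigma^2_{\mathbf O}+\mathbb E(\psi_{\mathbf Z}-\psi_{\mathbf O})^2\ \ge\ \sigma^2_{\mathbf O}.\tag{4.1}
$$

*(b) Even without C4, (4.1) holds at every admissible law for which $\Delta_{\mathbf O}$ is constant.*

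*(c) If C4 fails, there are strictly positive finite-state Markov laws along which $\sigma^2_{\mathbf Z}/\sigma^2_{\mathbf O}\to0$.*

We prove (a) and (b) here and (c) in Appendix B. For (a), fix an admissible $P$. By Lemma 2.3 it has the form (2.1).

**Step 1: Matching the Two Functionals.** Under any law of the form (2.1), Markov to $\mathcal G$ or not,

$$
\mu_{\mathbf Z}(a,z)=\iint\mu_{\mathbf O}(a,m,c)\,P(dm\mid z_1)\,P(dc\mid z_2).
$$

Integrating against $P(dz_1)P(dz_2)$ gives $T_{\mathbf Z}=T_{\mathbf O}$ whenever both are defined.

**Step 2: Tilting the Law.** The form (2.1) survives multiplication by $1+ts$, for small $|t|$, if the bounded mean-zero function $s$ is

1. a function of $m$;
2. a function of $c$; or
3. a function of $(y,a,m,c)$ with $\mathbb E[s\mid A,\mathbf O]=0$.

In case 1, absorb the factor into $P(dm\mid z_1)$ and move its normalizing constant, a function of $z_1$, into $P(da,dz)$. Case 2 is symmetric. In case 3, absorb the factor into the kernel of $Y$, which stays normalized.

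Step 1 now gives $T_{\mathbf Z}(P_t)=T_{\mathbf O}(P_t)$. By Lemma 3.1, the difference $D=\psi_{\mathbf Z}-\psi_{\mathbf O}$ is orthogonal to every such $s$. It is also orthogonal to constants.

**Step 3: Applying Pythagoras.** Up to a constant, $\psi_{\mathbf O}=f_{\mathbf O}(\mathbf M')+g_{\mathbf O}(\mathbf C)+R_{\mathbf O}$. After centering, these terms are of types 1, 2 and 3. Hence $\mathbb E[D\psi_{\mathbf O}]=0$, which is (4.1).

If the terms are unbounded, we truncate. Drop the subscript $\mathbf O$ and let $[x]_n$ denote $x$ clipped to $[-n,n]$. Since $f+g-2T=\mathbb E[\psi\mid A,\mathbf O]$, both $f+g$ and $R$ lie in $L^2$. Moreover, $|[f]_n+[g]_n|=|[f]_n-[-g]_n|\le|f+g|$. Therefore

$$
[f]_n+[g]_n+[R]_n-\mathbb E\big[[R]_n\mid A,\mathbf O\big]-2T\longrightarrow\psi\quad\text{in }L^2,
$$

and each function on the left is orthogonal to $D$. This proves (a).

In (b) we have $\psi_{\mathbf O}=R_{\mathbf O}$, so only tilts of type 3 are needed. These keep the law Markov to $\mathcal G$, so validity alone gives $T_{\mathbf Z}(P_t)=T_{\mathbf O}(P_t)$. ∎

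**Remark 4.2 (Graphs without a direct edge).** The three steps use only (2.1). With or without the edge, they cover every set satisfying the separations invoked in [1, Appendix C.5].

Suppose the edge is absent and $Y\notin\mathrm{An}(A)$. Adding it changes neither $\mathbf M$ nor $\mathbf O$, and every law of the original graph has $\Delta_{\mathbf O}=0$. Part (b) then gives (4.1) against every set that is valid in the enlarged graph.

Sets that are valid only because the edge is absent can beat $\mathbf O$, and we do not classify them. In $A\to M\to Y\to X$, the set $\{M,X\}$ is valid because $Y\perp_{\mathcal G}A\mid M,X$. Take independent fair signs $A,M,Y$ and let $X=Y\varepsilon$, where $\varepsilon$ is an independent sign of mean $1/2$. Then $\sigma^2_{\{M,X\}}=3<4=\sigma^2_{\mathbf O}$.

## 5 A Counterexample to the Unrestricted Statement

Consider the graph

$$
A\to B\to W\to Y,\qquad U\to W,\qquad A\to Y.
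$$

Here $\mathbf O=\{W\}$. Let $\mathbf Z=\{B,U\}$, so that $\mathbf Z_1=\{B\}$ and $\mathbf Z_2=\{U\}$. Every Markov law has $B\perp U$ and

$$
\mu_{\mathbf Z}(a,b,u)=\int\mu_{\mathbf O}(a,w)\,P(dw\mid b,u).
$$

Hence $T_{\mathbf Z}=T_{\mathbf O}$, and $\mathbf Z$ is a VAS. It also satisfies C1–C3: the only mediator path contains $B$, we have $\mathbb E[Y\mid do(a,b)]=\int\mu_{\mathbf Z}(a,b,u)P(du)$, and $W\perp_{\mathcal G}A\mid B$. The edge $U\to W$ violates C4.

Let $A,B,U$ be fair signs, $\varepsilon$ a sign of mean $1/2$, and $N$ standard normal, all independent. Put $W=BU\varepsilon$. Formula (3.1) gives:

| Outcome | $\psi_{\mathbf O}$ | $\psi_{\mathbf Z}$ | $\sigma^2_{\mathbf O}$ | $\sigma^2_{\mathbf Z}$ |
|---|---|---|---|---|
| $Y=AW+N$ | $2AN+2W$ | $2AN+2BU(\varepsilon-\frac12)$ | 8 | **7** |
| $Y=W+N$ | $2AN$ | $2AN+2ABU(\varepsilon-\frac12)$ | **4** | 7 |

The first row refutes [1, Theorem 4.3]. The inequality is strict, so it survives small changes to the kernels, such as letting $B$ depend on $A$.

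No other set repairs the statement. The only other set violating C4 is $\{U\}$, which is invalid by Lemma A.1(ii) applied to $W\leftarrow B\leftarrow A$. By Theorem 4.1(a), $\mathbf Z$ is the unique best VAS in the first row, yet it loses in the second.

## 6 Discussion

The proof is short because it works in the model (2.1). The tilts in Step 2 may break independences of the graph, but they preserve the factorization that makes the two formulas agree. When C4 fails, validity rests on further independences, such as $B\perp U$ above. An estimator based on $\mathbf Z$ can exploit these, whereas one based on $\mathbf O$ does not.

The printed theorem is true whenever $A\to Y$ is present and every mediating parent of $Y$ is a child of $A$. In that case Lemma A.1(ii) forces every VAS to contain $\mathbf M'$, so C4 is vacuous. This includes all such graphs with a single mediator.

## Appendix A: Proofs for Section 2

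We use the standard walk form of d-separation (see [9]). A walk may repeat vertices. It is *open given* $\mathbf K$ if its colliders lie in $\mathbf K$ and its other interior positions do not. Two disjoint sets outside $\mathbf K$ are d-separated by $\mathbf K$ exactly when no open walk joins them.

A *test model* is a finite-state structural model on $\mathcal G$ in which $(A,\mathbf Z)$ has full support. Unless otherwise specified, $A$ is an independent fair sign and every other vertex has a single state. Mixing each kernel with a uniform kernel of weight $\delta$ gives strictly positive Markov laws $P_\delta$. As $\delta\to0$, the WCDE converges to its value in the test model because it is polynomial in the kernels. So do $T_{\mathbf Z}$ and $\sigma_{\mathbf Z}^2$, because their denominators $p(a,z)$ stay positive. In particular, a VAS satisfies $T_{\mathbf Z}=\mathrm{WCDE}$ in every test model.

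### A.1 Connections Excluded by Validity

**Lemma A.1.** *If $\mathbf Z$ is a VAS, none of the following exists:*

*(i) a descendant of $Y$ in $\mathbf Z$;*

*(ii) for $j\in\{1,2\}$, a walk from $\mathbf O\setminus\mathbf Z$, open given $\mathbf Z_j$ and with interior outside $\{A\}\cup\mathbf Z_{3-j}$, that either ends at $A$, or ends in $\mathbf Z_{3-j}$ and has a collider;*

*(iii) a collider-free walk from $\mathbf C$ to $\mathbf M'$ that avoids $\{A\}\cup\mathbf Z_2$.*

*Proof.* In each case we build a test model with $T_{\mathbf Z}\ne\mathrm{WCDE}$. A *biased sign* is a $\pm1$ variable of mean $1/2$.

(i) Let $Y=A\xi$ for an independent biased sign $\xi$, and copy $Y$ along a shortest directed path to $\mathbf Z$. The WCDE is $1$. Since $Y$ is a function of $\mathbf Z$, we get $T_{\mathbf Z}=0$.

Every position on a walk is an ancestor of a collider or an endpoint. By (i), the walks in (ii) and (iii) therefore avoid $Y$. We attach signs $\xi_0,\dots,\xi_k$ to the positions of the walk. A vertex visited several times holds the vector of its signs. A *source* is a position into which no edge of the walk points.

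(ii) The $r$ colliders cut the walk into $r+1$ pieces with one source each. Give the sources independent biased signs $\eta_0,\dots,\eta_r$, and give every other position the product of the signs pointing into it. Then $\xi_0=\eta_0$, $\xi_k=\eta_r$, and the $i$th collider holds $\eta_{i-1}\eta_i$.

The positions in $\{A\}\cup\mathbf Z$ are the colliders and the final one. Their signs are in bijection with $(\eta_0,\dots,\eta_r)$, so full support holds. The product $\chi=\eta_0\eta_r$ of the collider signs is a function of $\mathbf Z_j$. Set $Y=A\xi_0=A\chi\xi_k$, so that the WCDE is $1$. If the walk ends at $A$, then $Y=\chi$ and $T_{\mathbf Z}=0$. Otherwise $r\ge1$ and $T_{\mathbf Z}=2\,\mathbb E\chi\,\mathbb E\xi_k=1/4$.

(iii) Give each position a fresh biased sign, multiplied by the sign pointing into it if there is one. The resulting signs have full support. Set $Y=A\xi_0\xi_k$. Since $\mathbf Z_2$ is constant and $A$ is independent of the signs,

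$$
T_{\mathbf Z}=2\,\mathbb E[\xi_0\xi_k]=2^{1-k},\qquad
\mathrm{WCDE}=2\,\mathbb E\xi_0\,\mathbb E\xi_k=2^{-1-k}.\qquad∎
$$

### A.2 Proof of Lemma 2.3

**Step 1: Separating the Non-mediating Parents.** Every VAS satisfies

$$
\mathbf C\setminus\mathbf Z\perp_{\mathcal G}\{A\}\cup\mathbf Z_1\mid\mathbf Z_2.\tag{A.1}
$$

Otherwise, take an open walk from $\mathbf C\setminus\mathbf Z$ and stop it at its first visit to $\{A\}\cup\mathbf Z_1$. By Lemma A.1(ii), it is collider-free and ends in $\mathbf Z_1$. Extend it along a directed path of mediators, possibly of length zero, to $\mathbf M'$. This creates no collider and contradicts Lemma A.1(iii).

**Step 2: Separating the Mediating Parents.** A *bypass* is a collider-free walk from $\mathbf M'\setminus\mathbf Z$ to $\mathbf Z_2$ whose interior avoids $\{A\}\cup\mathbf Z$. Every VAS without a bypass satisfies

$$
\mathbf M'\setminus\mathbf Z\perp_{\mathcal G}\{A\}\cup\mathbf Z_2\cup\mathbf C\mid\mathbf Z_1.\tag{A.2}
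$$

Otherwise, take an open walk from $\mathbf M'\setminus\mathbf Z$ and stop it at its first visit to $\{A\}\cup\mathbf Z_2\cup\mathbf C$. If it ends in $\{A\}\cup\mathbf Z_2$, Lemma A.1(ii) makes it a bypass. So it ends in $\mathbf C\setminus\mathbf Z$, and by Lemma A.1(iii) it has a collider. The piece from its last collider onward joins $\mathbf Z_1$ to $\mathbf C\setminus\mathbf Z$ and is open given $\mathbf Z_2$. This contradicts (A.1).

**Conclusion.** A bypass violates C4, so under C4 both separations hold. The chain rule writes the joint law as

$$
P(da,dz)\,P(dc\mid a,z)\,P(dm\mid a,z,c)\,P(dy\mid a,z,m,c).
$$

Apply (A.1) to the second factor and (A.2) to the third. Apply Lemma A.1(i) and the local Markov property to the fourth. The result is (2.1). ∎

## Appendix B: Proof of Theorem 4.1(c)

Suppose a VAS violates C4. Then (A.2) fails, so there is a bypass from some $W\in\mathbf M'\setminus\mathbf Z$ to some $U\in\mathbf Z_2$. By Lemma A.1(i), the bypass avoids $Y$. Choose a directed path from $A$ to $W$, and let $B$ be its last vertex in $\{A\}\cup\mathbf Z$. Lemma A.1(ii) excludes $B=A$, so $B\in\mathbf Z_1$.

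Build a test model from independent fair signs $A,\xi,\zeta$. Create $\xi$ at the source of the bypass and copy it to both ends. Create $\zeta$ at $B$ and copy it down the directed path to $W$. Vertices on both routes hold both signs. Set $Y=A\xi\zeta$, reading both signs from $W$.

Apart from constant coordinates, $(A,\mathbf Z_1,\mathbf Z_2)=(A,\zeta,\xi)$, which is uniform. Thus $R_{\mathbf Z}=0$ and $\Delta_{\mathbf Z}=2\xi\zeta$, so $f_{\mathbf Z}=g_{\mathbf Z}=0$. It follows that $\psi_{\mathbf Z}=0$ and $\sigma^2_{\mathbf Z}(P_\delta)\to0$.

For $\mathbf O$, both signs are read from the single vertex $W\in\mathbf M'$. The functions $f_{\mathbf O}$ and $g_{\mathbf O}$ are polynomial in the kernels and tend to $2\xi\zeta$ and $0$, respectively. Since $\mathbb E[R_{\mathbf O}\mid A,\mathbf O]=0$,

$$
\sigma^2_{\mathbf O}(P_\delta)\ \ge\ \operatorname{Var}_{P_\delta}(f_{\mathbf O}+g_{\mathbf O})\longrightarrow4 .
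$$

Hence $\sigma^2_{\mathbf Z}(P_\delta)/\sigma^2_{\mathbf O}(P_\delta)\to0$. ∎
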